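\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill$\Box$\par\medskip}
\newcommand{\step}[1]{\par\medskip\noindent{\em #1}\ }
\newcommand{\R}{{\bf R}}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{Random Bits and Non-Adaptive Orders\\ in the Proximal Point Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf AMS Subject Classification: } 47H05, 47J25, 68W20, 90C25

\begin{abstract}
We ask how much randomness the proximal point method needs to find a
common zero of $m$ maximal monotone operators on a Hilbert space, when
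it applies one resolvent per step in a non-adaptive order. We assume
metric subregularity, with normalized moduli that stay fixed as $m$
grows. Independent sampling then halves the error using $O(1)$ steps and
$O(\log m)$ random bits, and the cyclic order halves it using $O(m^2)$
steps. We show that there is essentially nothing better in between. For
every order, we construct convex cones with normalized regularity
constant at most $3$ on which the method needs, on average per halving,
either $\Omega(\delta\log m)$ random bits or $m^{2-\delta}$ steps, for
any fixed $\delta\in(0,1)$ and large $m$. Every deterministic order needs
$\Omega(m^2/\log^3m)$ steps per halving in the worst case.
\end{abstract}

\section{Introduction}
Given maximal monotone operators $T_1,\ldots,T_m$ on a real Hilbert space
$\HH$, consider the problem
\begin{equation}\label{problem}
\mbox{Find }x\in\HH\mbox{~~~such that~~~}0\in T_j(x),\quad j=1,\ldots,m.
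\end{equation}
Fix $\lambda>0$ and write $J_j=(I+\lambda T_j)^{-1}$ for the resolvents.
A proximal point method that handles one operator at a time takes the
form
\begin{equation}\label{alg}
x_k=x_{k-1}+\omega_k\big(J_{i_k}(x_{k-1})-x_{k-1}\big),\qquad k=1,2,\ldots,
\end{equation}
the classical, {\em unrelaxed}, choice being $\omega_k=1$. By an
{\em order} we mean a random sequence $(i_k)$ in $\{1,\ldots,m\}$ whose
law is fixed in advance. Its terms may depend on one another in any way,
but they do not adapt to the problem or to the iterates.

Leventhal \cite{Leventhal} proved that, under metric subregularity,
independent uniform indices give linear convergence in expectation. The
rate depends on $m$ only through $m\kappa^2$, where $\kappa$ is the
modulus of subregularity of the collection of zero sets. He then removed
the randomness by averaging all $m$ resolvents at each iteration. One
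might hope to remove it more cheaply, by keeping Algorithm \ref{alg} and
using a well-designed deterministic or pseudorandom order.

We show that this fails already when $m\kappa^2$ is bounded. In that
regime, the best worst-case exponent of linear convergence available
from $\eta$ units of entropy per step is $\Theta(\eta/\log m)$, for
$m^{-2+\delta}\le\eta\le\log m$. This is the exponent obtained by
independent sampling with idle repetitions inserted between the samples.
With no entropy, no order improves on the cyclic one by more than a
factor $O(\log^3m)$. Section \ref{background} fixes the class of problems
and records two projection formulas. Section \ref{main} reviews earlier
bounds, proves the lower bound, and deduces these conclusions.

\section{Background and Notation}\label{background}
Write $S_j=T_j^{-1}(0)$ and $S=\cap_jS_j$. The distance to a set $C$ is
$d(\cdot,C)$. Resolvents are firmly non-expansive \cite{Rockafellar}, so
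\begin{equation}\label{fne}
\|J_j(x)-z\|^2\le\|x-z\|^2-\|x-J_j(x)\|^2\qquad\mbox{for all }z\in S_j .
\end{equation}
An instance of Problem \ref{problem}, together with a starting point
$x_0$, is {\em $(K,\gamma)$-regular} if
\begin{equation}\label{reg}
d(x,S_j)\le\gamma\,d(0,T_j(x))\quad(j=1,\ldots,m),\qquad
d(x,S)^2\le\frac Km\sum_{j=1}^md(x,S_j)^2
\end{equation}
for all $x$ in some ball that is centered at a point of $S$ and contains
$x_0$. The first inequality is metric subregularity of $T_j$. The second
is metric subregularity of $x\mapsto[S_1-x,\ldots,S_m-x]^T$ with constant
$\kappa=\sqrt{K/m}$. These are the regularity assumptions of
\cite{Leventhal}. Unless the ball lies in $S$ we must have $K\ge1$, so
problems with $K=3$ are very well conditioned.

If $T_j$ is the normal cone mapping of a nonempty closed convex set, then
$S_j$ is that set, $J_j$ is the projection onto it for every $\lambda$,
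and the first inequality in \ref{reg} holds for every $\gamma>0$. Our
examples are of this kind.

Logarithms are natural. Given an order, let $\pi_k$ be the random
variable equal to the probability of the realized string
$(i_1,\ldots,i_k)$. Then $H_k=\E[\log(1/\pi_k)]$ is the entropy of that
string. Generating the string requires at least $H_k/\log2$ fair random
bits on average \cite{KnuthYao}. We call $\limsup_kH_k/k$ the
{\em entropy rate} of the order.

Inequalities between vectors are meant coordinatewise, and
$t_+=\max\{t,0\}$. Our sets will be products of the following two kinds
of cones, intersected with the nonnegative orthant.

\begin{lem}\label{proj}
Let $0<\omega\le1$ and $\omega\le\omega'\le2$. Let
$(y,c)\in\R^n\times\R$ be nonnegative, let $(\tilde y,\tilde c)$ be its
projection onto a cone $C$, and put
$(y',c')=(y,c)+\omega'(\tilde y-y,\tilde c-c)$ and $s=c'-c$.
\begin{enumerate}
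\item If $C=\{\ip ay\le c\}$, where $a$ is a unit vector with at most one
positive entry, then $s=\frac{\omega'}2(\ip ay-c)_+$ and $y'=y-sa\ge0$.
\item If $C=\{|y|_b\le c\}$, where $|y|_b=(\sum_rb_r^2y_r^2)^{1/2}$ and
$0<b_r\le1$, then
$$s\ge0,\qquad 0\le y'\le y,\qquad y'\ge y-sb,\qquad c'\ge\tfrac\omega2|y|_b .$$
\end{enumerate}
In both cases $(\tilde y,\tilde c)$ is also the projection onto the
nonnegative part of $C$.
\end{lem}

\pf In the first case, use the formula for projecting onto a half-space.
If $a_r>0$, then $sa_r\le a_r^2y_r\le y_r$, so $y'\ge0$.

In the second case we may assume $|y|_b>c$. The projection is a boundary
point of $C$, and it is nonzero because $(y,c)$ has positive inner
product with $(y,|y|_b)\in C$. Hence, for some $\tilde s>0$,
$$\tilde c=c+\tilde s=|\tilde y|_b,\qquad
y_r-\tilde y_r=\tilde s\,b_r^2\,\tilde y_r/\tilde c .$$
Since $\tilde s\le\tilde c$, we get $y/2\le\tilde y\le y$, and so
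$|y|_b\le2\tilde c$. Since $b_r\tilde y_r\le\tilde c$, we get
$y-\tilde y\le\tilde sb$. The assertions follow from $s=\omega'\tilde s$
and $c'\ge\omega\tilde c$.

The last statement holds because $(\tilde y,\tilde c)\ge0$ in both cases.
\finpf

\section{Randomness and Linear Convergence}\label{main}
Linear convergence of projection methods under regularity has been
studied for deterministic orders in \cite{BB} and for independent
sampling in \cite{SV}, \cite{LL} and \cite{NRP}, among others. Averaged
operators, which include resolvents, are treated in \cite{BNP}. We first
record the two upper bounds against which our lower bound should be
measured. Neither is new in substance. The first is the theorem of
\cite{Leventhal} without its restriction $\lambda^2>3\gamma^2$, and both
follow from the standard arguments of \cite{BB} and \cite{BNP}.

\begin{prop}\label{upper}
Apply Algorithm \ref{alg} to a $(K,\gamma)$-regular problem, with
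$\omega_k=\omega\in(0,1]$ for all $k$, and let $\Gamma=1+\gamma/\lambda$.
Then $d(x_k,S)$ is non-increasing. If $i_k$ is uniform and independent of
the earlier indices, then
$$\E[d(x_k,S)^2\,|\,x_{k-1}]\le\Big(1-\frac\omega{K\Gamma^2}\Big)d(x_{k-1},S)^2 .$$
For the cyclic order,
$$d(x_{k+m},S)^2\le\Big(1-\frac{\omega m}{K(\omega m+\Gamma)^2}\Big)d(x_k,S)^2 .$$
\end{prop}

\pf By Inequality \ref{fne}, the iterates and their images under the
resolvents stay in the ball where \ref{reg} holds. Put
$g_k=\|x_{k-1}-J_{i_k}(x_{k-1})\|$. Inequality \ref{fne} and convexity give
$d(x_k,S)^2\le d(x_{k-1},S)^2-\omega g_k^2$. Since
$x-J_j(x)\in\lambda T_j(J_j(x))$, we also have
$$d(x,S_j)\le\|x-J_j(x)\|+d(J_j(x),S_j)\le\Gamma\|x-J_j(x)\| .$$
Averaging the square of this inequality over $j$ proves the first bound.
For the second we may take $k=0$ and $i_j=j$. Then
$d(x_0,S_j)\le\omega(g_1+\cdots+g_m)+\Gamma g_j$, and therefore
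$\sum_jd(x_0,S_j)^2\le(\omega m+\Gamma)^2\sum_jg_j^2$.
\finpf

For $\omega=1$, these guarantees differ by a factor of order $m^2$ per
step. The closest earlier lower bound is that of Sun and Ye \cite{SunYe}.
They gave a linear system on which this factor occurs for the cyclic
repetition of every permutation, and they asked whether some other
deterministic scheme can come close to the randomized one. Oswald and
Zhou \cite{OZ} studied random permutations for linear systems, and gave a
fan of lines in the plane on which the cyclic order is slow. For general
algorithms with access to proximal mappings of convex functions,
Woodworth and Srebro \cite{WS} proved a gap of order $\sqrt m$ between
deterministic and randomized complexity. The next theorem applies to
every order, whether periodic or not, and measures how much randomness
is needed to escape the factor $m^2$.

\begin{thm}\label{lower}
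For each $\omega\in(0,1]$ there are constants $C$ and $m_0$ with the
following property. Let $m\ge m_0$, let $2\le N\le\sqrt m$, and let
$(i_k)$ be any order. Then there are closed convex cones
$S_1,\ldots,S_m\subset\ell_2$, with intersection $\{0\}$, and a unit
vector $x_0$ such that:
\begin{enumerate}
\item $\|x\|^2\le\frac3m\sum_jd(x,S_j)^2$ for all $x\in\ell_2$.
\item Almost surely, for every choice of $\omega_1,\omega_2,\ldots$ in
$[\omega,2]$, Algorithm \ref{alg} applied to the normal cone mappings of
these sets satisfies, for all $k\ge1$,
$$\log\frac1{\|x_k\|^2}\le
C\Big(1+\frac{\log(1/\pi_k)}{\log N}+\frac{N^2\log^3m}{m^2}\,k\Big).$$
\end{enumerate}
\end{thm}

The proof uses a familiar device: $q$ projections through equal angles
turn a vector by a right angle, while losing only a fraction $O(1/q)$ of
its length. This underlies the example in \cite{OZ} and the examples of
non-convergence in \cite{Hundal} and \cite{KP}. Here, the indices that
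can be predicted turn the iterate towards a new coordinate. An index
that was not predicted may disturb this motion. When it does, a fixed
fraction of the squared length that is lost reappears in coordinates
reserved for that index. From those coordinates the construction starts
again, conditioned on an event of probability at most $1/N$. Roughly
speaking, this can happen only $\log(1/\pi_k)/\log N$ times in
succession.

\medskip
\pf Throughout, $m$ is large in terms of $\omega$ only.

\step{Step 1: Parameters and hubs.} Put
$$A=\frac{160}{\omega^2},\quad M=\frac m{30N},\quad R=\lceil2\log_2m\rceil,\quad
L=\Big\lfloor\frac M{AR^3\log N}\Big\rfloor,\quad\theta=\frac1{LM}.$$
Then $L\ge1$. Define
$$q_1=\Big\lceil\frac MR\Big\rceil,\qquad
q_t=\Big\lceil\frac M{R^2(t-1)}\Big\rceil\quad(2\le t\le L),\qquad
n_t=R(q_1+\cdots+q_t),$$
with $n_0=0$. Each $q_t$ is at least $R$, and
$n_L\le M+M(1+\log L)/R+RL\le3M$. Let $\zeta$ be a random positive
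integer, independent of the order, with
$\PP(\zeta\ge k)=(1-\theta)^{k-1}$.

We construct a countable set $V$ of coordinates recursively, and write
$x(u)$ for the entry of $x\in\ell_2(V)$ at $u$. Some coordinates are
{\em hubs}. A hub $v$ comes with a set of indices $B_v$, of size at most
$4NM$, and a stopping time $\tau_v\in\{1,2,\ldots,\infty\}$ of the order.
Put
$$\mu(v)=\PP(\tau_v\le\zeta),\qquad\PP_v=\PP(\,\cdot\,|\,\tau_v\le\zeta),$$
where $\PP_v$ is the zero measure if $\mu(v)=0$. We begin with a single
hub, the root, with $B_v=\emptyset$ and $\tau_v=1$. Its coordinate vector
is $x_0$. Steps 2 and 3 describe how to expand a hub $v$, which creates
finitely many new coordinates. Every new hub is expanded in turn. The
coordinates that arise from $v$ in this way, excluding $v$ itself, are
its {\em descendants}.

\step{Step 2: Classifying the indices at $v$.} Give rank $0$ to the
indices in $B_v$. For $n=1,2,\ldots$, let $j_n$ be the first term of
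$i_{\tau_v},i_{\tau_v+1},\ldots$ that has not received a rank below $n$,
if there is one. Give rank $n$ to every $j$ with $\PP_v(j_n=j)\ge1/N$.
Indices that never receive a rank have rank $\infty$. Ranks are
deterministic, at most $N$ indices have any given positive finite rank,
and
\begin{equation}\label{rank}
\PP_v(j_n=j)<1/N\qquad\mbox{whenever the rank of $j$ exceeds }n\ge1 .
\end{equation}

For $1\le t\le L$, let $W_t$ be the random set of times $k\ge\tau_v$ at
which the largest rank among $i_{\tau_v},\ldots,i_k$ lies in
$(n_{t-1},n_t]$. These sets are disjoint, so there is a least $t$ with
$\PP_v(\zeta\in W_t)\le1/L$. Fix this $t$, put $q=q_t$ and $Q=Rq$, and
define the {\em level} of an index $j$ as
$$\min\{(\mbox{rank}(j)-n_{t-1})_+,\;Q+1\}.$$
Indices in $B_v$ have level $0$. At most $4NM+3NM=7m/30$ indices have
level at most $Q$.

An index $j$ of level $0$ is {\em rare} if
$$\PP_v(i_k=j\mbox{ for some }k\in W_t\mbox{ with }k\le\zeta)<1/N .$$
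The sum of these probabilities over all $j$ is at most
$$\sum_k\PP_v(k\in W_t,\ \zeta\ge k)=\frac1\theta\sum_k\PP_v(k\in W_t,\ \zeta=k)
\le\frac1{\theta L}=M .$$
The equality uses the independence of $\zeta$ and the fact that all these
events imply $\tau_v\le\zeta$. Let $B^+$ be the set of indices of level
at most $Q$ that are not rare. It follows that $|B^+|\le NM+3NM=4NM$.

Let $h_k$ be the largest level among $i_{\tau_v},\ldots,i_k$, with
$h_{\tau_v-1}=0$. Thus $k\in W_t$ exactly when $1\le h_k\le Q$. The
{\em closing time} $\tau'$ is the first $k\ge\tau_v$ at which
\begin{center}
(a) $h_{k-1}=Q$,\quad or\quad (b) $h_k=Q+1$,\quad or\quad
(c) $i_k$ is rare and $h_{k-1}>Q-q$.
\end{center}
Here and below, a first time that does not exist is $\infty$. A time $k$
with $\tau_v\le k\le\tau'$ is a {\em surprise} if $h_k\ge h_{k-1}+2$, or
if $i_k$ is rare and $k\in W_t$. At a surprise the index $i_k$ becomes
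{\em flagged}, and it remains so. For each $j$,
\begin{equation}\label{flag}
\PP_v(j\mbox{ is flagged by time }\zeta)<1/N .
\end{equation}
For rare $j$ this follows from the definition of rarity. If $j$ has level
$n\ge2$ and is flagged, then $j=j_{n_{t-1}+n-1}$, so Inequality
\ref{rank} applies. No other index can be flagged.

\step{Step 3: The new coordinates and inequalities.} Create coordinates
$v_1,\ldots,v_R$, put $v_0=v$, and write $y=(x(v_0),\ldots,x(v_R))$. Let
$e_0,\ldots,e_R$ be the standard basis of $\R^{R+1}$. Put
$\sigma=\pi/(2q)$ and $\phi=4\sigma/\omega$, noting that $\phi\le1/4$.
Let $\psi_0=e_0$. For $n=rq+p$, with $0\le r<R$ and $1\le p\le q$, let
$r(n)=r$ and
$$\psi_n=\cos(p\sigma)e_r+\sin(p\sigma)e_{r+1},\qquad
a_n=\sin(p\sigma-\phi)e_r-\cos(p\sigma-\phi)e_{r+1}.$$
So $\psi_n$ travels from $e_0$ to $\psi_Q=e_R$ along $R$ quarter circles.
Also put $r(Q+1)=R$ and $b=\sum_{r=1}^{R-1}2^{r-R}e_r$.

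Assign the following inequalities to each index $j$:
\begin{itemize}
\item if $j$ has level $n\ge1$, one inequality $y_r\le x(u)$ for each
$0\le r<r(n)$;
\item if $j$ has level $n$ with $1\le n\le Q$, also the inequality
$\ip{a_n}y\le x(u)$;
\item if $j$ is rare, the inequality $|y|_b\le x(u)$, which involves
neither $y_0$ nor $y_R$.
\end{itemize}
Each of these inequalities has its own new coordinate $u$, called a
{\em store} of $j$. Finally, for each store $u$ of $j$ and each index
$j'\ne j$ of level $Q+1$, create a coordinate $w=w(u,j')$, and assign the
inequality $x(u)\le x(w)$ to $j'$.

The new hubs are $v^+=v_R$ and the coordinates $w(u,j')$. Put
$B_{v^+}=B^+$. Put $\tau_{v^+}=\tau'$ if $\tau'>\tau_v$, and
$\tau_{v^+}=\infty$ otherwise. For a store $u$ of $j$, let $k_u$ be the
first $k\ge\tau'$ at which $i_k$ has level $Q+1$ and differs from $j$.
For $w=w(u,j')$, put $B_w=\{j'\}$. Put $\tau_w=k_u+1$ if $k_u$ is finite,
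$i_{k_u}=j'$ and $j$ is flagged, and $\tau_w=\infty$ otherwise. These are
stopping times, and each exceeds $\tau_v$ when it is finite. Moreover,
\begin{equation}\label{mu}
\mu(w)\le\frac{\mu(v)}N,\qquad\mu(v^+)\le\Big(1-\frac{t-1}L\Big)\mu(v).
\end{equation}
The first bound follows from Inequality \ref{flag}. The second follows
from the minimality of $t$, since $h_k=0$, and hence $k<\tau'$, for every
$k\in W_1\cup\cdots\cup W_{t-1}$.

\step{Step 4: The cones and their regularity.} Let $S_j$ consist of the
nonnegative $x\in\ell_2(V)$ that satisfy all inequalities assigned to
$j$. This is a closed convex cone.

Distinct inequalities of $j$ involve disjoint sets of coordinates. This
is clear within one expansion. Two expansions can share only a hub $v$.
The expansion that creates $v$ uses it only in inequalities of indices in
$B_v$, whereas the expansion of $v$ uses it only in inequalities of
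indices outside $B_v$. Consequently the iterates are nonnegative, and
step $k$ applies Lemma \ref{proj} separately to each inequality of $i_k$,
leaving the other coordinates unchanged.

Every coordinate $u$ is the left side of at least $23m/30-1$ inequalities
of the form $x(u)\le x(u')$. Select $n=\lceil3m/4\rceil$ of them for each
$u$. No coordinate is the right side of two such inequalities. For
$x\ge0$ we have $x(u)\le(x(u)-x(u'))_++x(u')$. The triangle inequality in
$\ell_2$ over the selected pairs, followed by disjointness, gives
$$(\sqrt n-1)^2\|x\|^2\le\sum_{(u,u')}(x(u)-x(u'))_+^2\le2\sum_jd(x,S_j)^2 .$$
Since $(\sqrt n-1)^2\ge2m/3$, the first conclusion holds for $x\ge0$. It
extends to all $x$ because
$d(x,S_j)^2\ge d(x_+,S_j)^2+\|x-x_+\|^2$. In particular, $S=\{0\}$.

\step{Step 5: The iterates at one hub.} Fix a realization of the order
and of the relaxation parameters. Call a hub $v$ {\em clean} if
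$\tau_v<\infty$ and $x_{\tau_v-1}$ vanishes on the descendants of $v$.
The root is clean. An inequality involving a descendant of a hub $v$
involves only descendants of $v$ and possibly $v$ itself, and it involves
$v$ only if its index lies outside $B_v$. So descendants that vanish keep
vanishing until an index outside $B_v$ is applied to a point with
$x(v)>0$.

Let $v$ be clean, put $X_v=x_{\tau_v-1}(v)$, and use the notation of
Steps 2 and 3. The following facts hold for $\tau_v\le k<\tau'$.
\begin{itemize}
\item No index of level $Q+1$ is used. Hence the stores do not decrease,
and the hubs $w(u,j')$ and their descendants remain zero.
\item Inequalities from the expansion that created $v$ can only increase
$y_0$.
\item We have $y_{r+1}=0$ as long as $h_k\le rq$. Indeed, only an
inequality with normal $a_n$ and $r(n)=r$ can increase $y_{r+1}$. (If
$a_n\le0$, its inequality is never violated.)
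\item Once $y_R>0$, the indices used lie in $B_{v^+}$. Hence the
descendants of $v^+$ remain zero, and the expansion of $v^+$ has no
effect on $y$. In particular, $v^+$ is clean if $\tau_{v^+}<\infty$.
\end{itemize}

For $\tau_v-1\le k<\tau'$, let $\Psi_k$ be the value of
$\ip{\psi_{h_k}}y$ at $x_k$. Let $D_k$ be the sum of $x_k(u)^2$ over the
stores of the indices flagged by time $k$; it is non-decreasing in $k$.
Let $\nu_k$ be the number of steps up to $k$ at which $h$ has increased,
and put $\epsilon_k=A\nu_k/q^2+m^{-2}$. Since $\nu_k\le Rq$,
\begin{equation}\label{eps}
\frac{A\nu_k}{q^2}\le\frac{AR^2}M\le1\quad\mbox{if }t=1,\qquad
\frac{A\nu_k}{q^2}\le\frac{t-1}{L\log N}\quad\mbox{if }t\ge2 .
\end{equation}
In particular $\epsilon_k\le2$. We claim that
\begin{equation}\label{energy}
\Psi_k^2+13\,\omega^{-2}D_k\ge e^{-\epsilon_k}X_v^2 .
\end{equation}
Initially $\Psi=X_v$ and $D=0$. Consider a step $k<\tau'$. Write
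$h=h_{k-1}$, let $n$ be the level of $i_k$, let $y$ denote the values
before the step, and put $\Delta=D_k-D_{k-1}$. An increase of $y_0$ cannot
decrease $\Psi$. The remaining changes fall into three cases.

\smallskip
{\em Case $1\le n\le h$.} Every normal belonging to $i_k$ has nonpositive
inner product with $\psi_h$. For $e_r$ with $r<r(n)$, the inner product
is zero. For $a_n$, it is $-\sin((h-n)\sigma+\phi)$ if $r(n)=r(h)$, and
otherwise only the negative entry of $a_n$ at $r(n)+1$ can contribute. By
Lemma \ref{proj}, $\Psi_k\ge\Psi_{k-1}$.

\smallskip
{\em Case $n>h$.} We show that
\begin{equation}\label{record}
\Psi_k^2\ge(1-3\phi^2)\Psi_{k-1}^2-8\,\omega^{-2}\Delta .
\end{equation}
The index $i_k$ has not been used since time $\tau_v$, so its stores are
zero. The store attached to $a_n$ therefore receives an amount
$s\ge\frac\omega2\ip{a_n}y_+$. We have
$$\ip{a_n}{\psi_n}=-\sin\phi,\qquad\tfrac\omega2\sin\phi\ge\sin\sigma,\qquad
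\cos\phi\;\psi_{n-1}=\cos(\phi-\sigma)\psi_n+\sin\sigma\;a_n .$$
Since $\ip{\psi_n}y\ge0$, it follows that
\begin{equation}\label{turn}
\Psi_k=\ip{\psi_n}y+s\sin\phi\ge\cos\phi\,\ip{\psi_{n-1}}y .
\end{equation}
This proves Inequality \ref{record} if
$\Psi_{k-1}\le\ip{\psi_{n-1}}y$.

Suppose instead that $\Psi_{k-1}>\ip{\psi_{n-1}}y$. Then $n\ge h+2$, so
$i_k$ is flagged. Put $r=r(n)$ and $z=y_re_r+y_{r+1}e_{r+1}$. Measured
from $e_r$, the angle of $z$ is that of $\psi_{n-1}$ minus some
$\chi\in[0,\pi/2]$. If $h\le rq$, this holds because $y_{r+1}=0$. If
$h>rq$, it holds because $\ip{\psi_h}z>\ip{\psi_{n-1}}z$. Hence
$$2s/\omega\ge\ip{a_n}z=\|z\|\sin(\chi+\sigma-\phi)\ge\|z\|(\sin\chi-\phi),$$
and so
$$\|z\|^2=\ip{\psi_{n-1}}y^2+\|z\|^2\sin^2\chi
\le\ip{\psi_{n-1}}y^2+8\,\omega^{-2}s^2+2\phi^2\|z\|^2 .$$
Also $\Psi_{k-1}^2\le\|z\|^2+\sum_{r'<r}y_{r'}^2$, and for each $r'<r$
another store of $i_k$ receives at least $\omega y_{r'}/2$. Thus
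$(1-2\phi^2)\Psi_{k-1}^2\le\ip{\psi_{n-1}}y^2+8\,\omega^{-2}\Delta$.
Together with Inequality \ref{turn}, this proves Inequality \ref{record}.

\smallskip
{\em Case $i_k$ is rare.} If $h=0$, then $|y|_b=0$ and the inequality of
$i_k$ has no effect. Otherwise $1\le h\le Q-q$ and $i_k$ is flagged. Let
its store grow from $c$ to $c'=c+s$, so that $sc'\le\Delta$. By Lemma
\ref{proj}, $\Psi_k\ge\Psi_{k-1}-s\ip b{\psi_h}$. Put $r=r(h)\le R-2$. If
$r\ge1$, then
$$\ip b{\psi_h}\le3\cdot2^{r-R},\qquad
2^{r-R}\Psi_{k-1}\le|y|_b\le2c'/\omega,$$
which gives
\begin{equation}\label{rare}
\Psi_k^2\ge\Psi_{k-1}^2-12\,\omega^{-2}\Delta .
\end{equation}
If $r=0$, then $\ip b{\psi_h}\le2^{1-R}$, so
$\Psi_k\ge\Psi_{k-1}-2m^{-2}s$.

\smallskip
To combine the cases, replace $\Psi$ by $\min\{\Psi,X_v\}$. This
preserves each of the bounds relating $\Psi_k$ to $\Psi_{k-1}$. A step of
the last kind, with $r=0$, then lowers $\Psi^2$ by at most
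$4m^{-2}X_vs$. The amounts $s$ at these steps go into at most $m$ flagged
stores, so their sum up to time $k$ is at most $\sqrt{mD_k}$. The total
loss at these steps is therefore at most
$4m^{-3/2}X_v\sqrt{D_k}\le4m^{-3}X_v^2+D_k$. Using Inequalities
\ref{record} and \ref{rare} at the other steps, we obtain
$$\Psi_k^2+13\,\omega^{-2}D_k\ge\big((1-3\phi^2)^{\nu_k}-4m^{-3}\big)X_v^2 .$$
Now $1-3\phi^2\ge e^{-4\phi^2}\ge e^{-A/q^2}$. Since $\epsilon_k\le2$ and
$m$ is large, Inequality \ref{energy} follows.

\step{Step 6: The closing time.} Suppose that $v$ is clean and
$\tau'<\infty$. Put $\epsilon=\epsilon_{\tau'-1}$ and
$Y=x_{\tau'-1}(v^+)$. For each store $u$ of a flagged index, put
$c_u=\max\{x_{\tau'-1}(u),x_{\tau'}(u)\}$, and let $D=\sum_uc_u^2$, so
that $D\ge D_{\tau'-1}$. Let $y$ denote the values at time $\tau'-1$.

If (a) holds at time $\tau'$, then $\Psi_{\tau'-1}=Y$. Otherwise
$i_{\tau'}$ is flagged. In case (b), its stores receive at least
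$\omega y_r/2$ for each $r<R$, so
$\Psi_{\tau'-1}^2\le\|y\|^2\le Y^2+4\,\omega^{-2}D$. In case (c), its
store reaches a value of at least
$\frac\omega2|y|_b\ge\omega y_{R-1}/4$, so
$\Psi_{\tau'-1}^2\le y_{R-1}^2+Y^2\le Y^2+16\,\omega^{-2}D$. In all
cases, Inequality \ref{energy} gives
\begin{equation}\label{close}
Y^2+29\,\omega^{-2}D\ge e^{-\epsilon}X_v^2 .
\end{equation}

If $\tau'=\tau_v$, then $Y=0$. Otherwise $v^+$ is clean and
$X_{v^+}=Y$. In that case, put $\beta=2AR^2/M^2$. Then
\begin{equation}\label{cost}
\epsilon\le\frac1{\log N}\log\frac{\mu(v)}{\mu(v^+)}+\beta(\tau_{v^+}-\tau_v),
\end{equation}
provided $\mu(v^+)>0$. For $t=1$ this follows from
$\nu_{\tau'-1}\le\tau'-\tau_v$ and $q\ge M/R$. For $t\ge2$ it follows
from Inequalities \ref{mu} and \ref{eps}.

Finally, let $u$ be a store of a flagged index. It does not decrease
between times $\tau_v$ and $k_u-1$, and during that period the hubs
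$w(u,j')$ and their descendants vanish. So $x_k(u)\ge c_u$ for
$\tau'\le k<k_u$. If $k_u<\infty$, then $w=w(u,i_{k_u})$ is clean, and
$X_w=x_{k_u}(w)\ge\omega c_u/2$.

\step{Step 7: Summing over the hubs.} Fix $k\ge1$ and assume $\pi_k>0$,
as holds almost surely. Put
$$\mu_*=\pi_k(1-\theta)^{k-1},\qquad G=1000\,\omega^{-4},\qquad
\alpha=\frac{\log G}{\log N}.$$
The event $\{\tau_v\le k\}$ is determined by $i_1,\ldots,i_k$. So if it
occurs for our realization, then $\mu(v)\ge\pi_k\PP(\zeta\ge k)=\mu_*$.
For such a hub define
$$g(v)=\frac1G\Big(\frac{\mu_*}{\mu(v)}\Big)^\alpha e^{-\beta(k-\tau_v)}\le\frac1G,$$
and let $Z_v$ be the sum of $x_k(u)^2$ over $v$ and its descendants. We
prove by induction on $k-\tau_v$ that
\begin{equation}\label{induction}
Z_v\ge g(v)X_v^2\qquad\mbox{for every clean hub $v$ with }\tau_v\le k .
\end{equation}

If $\tau'>k$, then Inequality \ref{energy} gives
$Z_v\ge\Psi_k^2+D_k\ge\omega^2X_v^2/(13e^2)\ge X_v^2/G$.

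Suppose that $\tau'\le k$. The hub $v^+$ and its descendants contribute
at least $e^\epsilon g(v)Y^2$ to $Z_v$. This is trivial if
$\tau'=\tau_v$. Otherwise it follows from the induction hypothesis,
because Inequality \ref{cost} gives $g(v^+)\ge e^\epsilon g(v)$.

Each store $u$ of a flagged index, together with the hubs $w(u,j')$ and
their descendants, contributes at least $G\,g(v)\,\omega^2c_u^2/4$. If
$k_u\ge k$, this follows from the last paragraph of Step 6 and
$G\,g(v)\le1$. If $k_u<k$, apply the induction hypothesis to
$w=w(u,i_{k_u})$, for which Inequality \ref{mu} gives
$g(w)\ge N^\alpha g(v)=G\,g(v)$.

These contributions come from disjoint sets of coordinates. Since
$250\ge29e^2$, Inequality \ref{close} gives
$$Z_v\ge g(v)\big(e^\epsilon Y^2+250\,\omega^{-2}D\big)\ge g(v)X_v^2,$$
which completes the induction.

At the root, $\mu(v)=X_v=\tau_v=1$ and $Z_v=\|x_k\|^2$. Hence
$$\log\frac1{\|x_k\|^2}\le\log G+\frac{\log G}{\log N}
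\Big(\log\frac1{\pi_k}+2\theta k\Big)+\beta k .$$
Both $\theta/\log N$ and $\beta$ are at most $2AR^3/M^2$, which is
$O(N^2m^{-2}\log^3m)$. This proves the second conclusion.
\finpf

Because the sets are cones, $x_0$ can be scaled to lie arbitrarily close
to the solution, so the theorem limits local rates as well as global
ones. It also allows $\lambda$ to vary from step to step, since the
resolvents are projections. If only a given number of steps is of
interest, the example can be made finite-dimensional. All possible
iterates up to that time are supported on a finite set $F\subset V$, and
replacing each $S_j$ by $S_j\cap\R^F$ leaves those iterates unchanged and
cannot decrease any distance.

We can now compare the two bounds. Fix $K$, $\gamma$ and $\lambda$. Define
the {\em guaranteed exponent} of an order as the infimum, over all
$(K,\gamma)$-regular problems with $m$ operators, of
$$\liminf_{k\to\infty}\;-\frac1k\log\E[d(x_k,S)^2],$$
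where $x_k$ is generated by the unrelaxed Algorithm \ref{alg}. Let
$\rho_m(\eta)$ be the supremum of the guaranteed exponents of all orders
with entropy rate at most $\eta$.

\begin{cor}\label{tradeoff}
Fix $K\ge3$, $\gamma>0$, $\lambda>0$ and $\delta\in(0,1)$. There is an
absolute constant $C'$, and a constant $c>0$ depending only on $K$ and
$\gamma/\lambda$, such that for all sufficiently large $m$,
$$\frac{c\,\eta}{\log m}\le\rho_m(\eta)\le\frac{C'\eta}{\delta\log m}
\qquad\mbox{if~~}m^{-2+\delta}\le\eta\le\log m,$$
and
$$\frac c{m^2}\le\rho_m(\eta)\le\frac{C'\log^3m}{m^2}
\qquad\mbox{if~~}0\le\eta\le m^{-2}.$$
\end{cor}

\pf For the first lower bound, draw an independent uniform index once
every $n=\lceil(\log m)/\eta\rceil$ steps, and repeat it in between. The
entropy rate is at most $\eta$, and Proposition \ref{upper} gives an
exponent of at least $1/(nK\Gamma^2)$. For the second lower bound, use
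the cyclic order.

For the upper bounds, take expectations in Theorem \ref{lower} with
$\omega=1$. Jensen's inequality gives
$-\log\E[\|x_k\|^2]\le\E[\log(1/\|x_k\|^2)]$, so
$$\rho_m(\eta)\le C\Big(\frac\eta{\log N}+\frac{N^2\log^3m}{m^2}\Big).$$
Choose $N=m^{\delta/3}$ in the first range and $N=2$ in the second.
\finpf

Thus, for fixed $K\ge3$ and $\gamma/\lambda$, the randomized method of
\cite{Leventhal} uses the least possible entropy per halving, up to a
constant depending on these parameters and on $\delta$, among all orders
that need at most $m^{2-\delta}$ steps per halving. The second range
includes every order generated from a finite seed. Examples are all
deterministic orders, such as symmetric sweeps, and the cyclic repetition
of a single random permutation.

Several questions remain open here. The factor $\log^3m$ may not be
necessary, and we do not determine the dependence on $K$ when $K$ grows
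with $m$. The cones depend on the law of the order, and they are neither
subspaces nor of small dimension. So Theorem \ref{lower} does not answer
the question of \cite{SunYe} for linear systems, and it does not apply to
adaptive rules such as greedy selection.

We end with the barycentric method of \cite{Leventhal}, whose iteration
is $x\mapsto\frac1m\sum_jJ_j(x)$. By the convexity argument used there,
it inherits the factor $1-1/(K\Gamma^2)$ from Proposition \ref{upper}, so
its exponent per resolvent evaluation is at least $1/(K\Gamma^2m)$. By
the same proposition, the cyclic order with $\omega_k=1/m$ also has an
exponent of order at least $1/m$. The fixed lower bound on the relaxation
parameters in Theorem \ref{lower} therefore cannot be dropped. For fixed
$K\ge3$ and $\gamma/\lambda$, de-randomizing by averaging is faster in the
worst case, by a factor of order at least $m/\log^3m$, than the unrelaxed
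method with any deterministic order.

\end{document}
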